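# A short proof of the junction tree structure of marked graphs and interaction graphs

Claude

*Autonomous unpublished manuscript*

Wang and Guo proved that the MP-blocks of a finite marked graph can be ordered with the marked running intersection property, so that the first block contains any prescribed complete set of discrete vertices. We give a short self-contained proof. A minimal strongly simplicial set is deleted, and putting it back either appends one block or enlarges one block in place. No sequence has to be merged with another, reordered or pruned. The same induction proves their theorem on the HP-blocks of hierarchical models. For completeness, we include a standard counting argument for their characterizations of junction trees.

## 1. INTRODUCTION

Estimation and testing in a graphical model can often be carried out separately on small pieces of its graph [11]. The permitted cuts depend on the model. An undirected graph may be cut along any complete separator. In a hierarchical model the separator must lie in a generator, and in a mixed model the cut must respect the distinction between discrete and continuous variables.

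Wang and Guo [16] showed that in each case the maximal indecomposable pieces form a junction tree. Their main structure theorem [16, Theorem 4.1] concerns marked graphs, whose pieces are called MP-blocks. It states that, for every complete set $C$ of discrete vertices, all the MP-blocks can be listed with the marked running intersection property so that the first one contains $C$.

For unmarked graphs the subject is classical; see Tarjan [15], Diestel [6] and Leimer [12]. Berry, Pogorelcnik and Simonet [3] build the tree from a minimal triangulation, and Heng, Sun and Guo [9] find the pieces by maximum cardinality search and convex hulls. The decomposition used for hierarchical models was studied for hypergraphs by Malvestuto and Moscarini [13].

For general marked graphs we know of two proofs, both in [16]. The first cuts the graph in two, orders the blocks on each side, and joins the two sequences. It distinguishes cases according to the marks and the position of $C$, and it relies on lemmas for reordering and pruning a sequence. The second [16, Section 5] passes to an auxiliary star graph, applies Leimer's decomposition, and again prunes the result.

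The proof in Section 4 uses only the definitions. It adapts two familiar devices to marked graphs. One is to choose a minimal side of a clique cut so as to obtain an indecomposable piece; see Boncompagni, Penev and Vušković [5, Section 8.1]. The other is the textbook construction of a clique tree, in which restoring a simplicial vertex adds or enlarges one clique [8, 14]. Our contribution is to impose the marking condition on the deleted side alone and to minimize over sets avoiding $C$. This choice gives an indecomposable piece, keeps $C$ in the first block, and supplies the marked condition.

Section 2 fixes the terminology. Section 3 treats the characterizations of junction trees in [16, Theorem 3.1]. Section 4 proves the main theorem, independently of Section 3, and derives its consequences. Section 5 compares the proofs.

## 2. PRELIMINARIES

All sets and graphs are finite. Let $\mathcal U$ be a nonempty family of sets with union $V$. A *secondary tree* is a tree $T$ with node set $\mathcal U$. The *obstructor* of an edge $(U,U')$ is $U\cap U'$, and the *weight* $w(T)$ is the sum of the sizes of the obstructors. We allow empty obstructors. In [16] they are excluded, so that the secondary trees are the spanning trees of the intersection graph of $\mathcal U$. Section 3 holds word for word under either convention.

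**Definition 2.1.** A secondary tree is a *junction tree* if, for all $U,U'\in\mathcal U$, every node on the path from $U$ to $U'$ contains $U\cap U'$. It has the *induced-subtree property* if, for each $v\in V$, the nodes containing $v$ induce a connected subgraph.

**Definition 2.2.** For a sequence of sets $U_1,\dots,U_m$, put $S_j=U_j\cap(U_1\cup\dots\cup U_{j-1})$. The sequence has the *running intersection property* (RIP) if there are indices $p(j)<j$ such that

$$S_j\subseteq U_{p(j)}\qquad(2\le j\le m).\tag{1}$$

Joining each $U_j$ to $U_{p(j)}$ gives a tree *constructed from* the sequence.

We write $\mathcal T^{jp}_{\mathcal U}$, $\mathcal T^{ist}_{\mathcal U}$, $\mathcal T^{rip}_{\mathcal U}$ and $\mathcal T^{mst}_{\mathcal U}$ for the sets of secondary trees that, respectively, are junction trees, have the induced-subtree property, are constructed from an RIP ordering of $\mathcal U$, and have maximum weight.

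A *marked graph* is an undirected graph $G=(V,E)$ whose vertices are partitioned into discrete vertices $\Delta$ and continuous vertices $\Gamma$. It need not be connected. For $B\subseteq V$, let $G(B)$ be the induced subgraph, and let $N(B)$ be the set of vertices outside $B$ with a neighbor in $B$.

**Definition 2.3.** An RIP sequence of subsets of $V$ has the *marked running intersection property* (MRIP) if

$$U_j\setminus S_j\subseteq\Gamma\quad\text{or}\quad S_j\subseteq\Delta\qquad(2\le j\le m).\tag{2}$$

To treat the models together, fix a family of complete subsets of $V$ that contains $\emptyset$ and is closed under taking subsets. Call its members *admissible*. **For mixed models, "admissible" simply means "complete".**

**Definition 2.4.** A *decomposition* of $U\subseteq V$ is a partition $(X,Y,Z)$ of $U$ such that $X$ and $Y$ are nonempty, no edge joins $X$ to $Y$, the set $Z$ is admissible, and

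$$X\subseteq\Gamma\quad\text{or}\quad Y\subseteq\Gamma\quad\text{or}\quad Z\subseteq\Delta.\tag{3}$$

A set is *prime* if it has no decomposition. The *blocks* of $G$ are the inclusion-maximal prime subsets of $V$.

When all complete sets are admissible, these are the M-decompositions, M-prime sets and MP-blocks of [16]. Every complete set is prime. An induced subgraph inherits the marks and the admissible sets that it contains, so a set of its vertices is prime there exactly when it is prime in $G$.

## 3. EQUIVALENT PROPERTIES OF JUNCTION TREES

The following is [16, Theorem 3.1]. The equivalences go back to [2, 4, 10], and the count below is the standard one for the maximum-weight property; see Aji and McEliece [1]. We claim no novelty for it.

**Theorem 3.1.** *For every family $\mathcal U$, we have $\mathcal T^{jp}_{\mathcal U}=\mathcal T^{ist}_{\mathcal U}=\mathcal T^{rip}_{\mathcal U}$. If this set is nonempty, it also equals $\mathcal T^{mst}_{\mathcal U}$.*

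*Proof.* The junction and induced-subtree properties both say that a vertex lying in two nodes lies in every node between them.

Let $T$ be a secondary tree. Take any numbering of its nodes in which each $U_j$, $j\ge2$, has an earlier neighbor $U_{p(j)}$. The pairs $(U_j,U_{p(j)})$ are then all the edges of $T$. For $v\in V$, the nodes containing $v$ induce a forest, say with $n_v$ nodes and $e_v$ edges. Thus $e_v\le n_v-1$, and the induced-subtree property says that equality holds for every $v$.

The vertex $v$ lies in exactly $n_v-1$ of the sets $S_j$, and in exactly $e_v$ of their subsets $U_j\cap U_{p(j)}$. Hence equality for every $v$ is also equivalent to (1). Finally,

$$w(T)=\sum_{v\in V}e_v\le\sum_{v\in V}(n_v-1).$$

The bound does not depend on $T$, and it is attained precisely by the junction trees. □

## 4. THE TREE STRUCTURE OF THE BLOCKS

### 4.1 Marked graphs and mixed models

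Call a nonempty set $B\subseteq V$ *strongly simplicial* if $N(B)$ is admissible and

$$B\subseteq\Gamma\quad\text{or}\quad N(B)\subseteq\Delta.\tag{4}$$

For mixed models, this is the condition in Frydenberg's criterion for collapsibility [7]. Part (i) below is the usual observation that a prime set lies on one side of a cut, as in [12] and [16, Lemma 4.1(i)].

**Lemma 4.1.** *Let $B$ be strongly simplicial, and put $S=N(B)$ and $U=B\cup S$. Then:*

(i) *Every prime set that meets $B$ is contained in $U$.*

(ii) *If no proper subset of $B$ is strongly simplicial, then $U$ is prime.*

*Proof.* (i) If $P$ meets $B$ and $P\not\subseteq U$, then $(P\setminus U,\,P\cap B,\,P\cap S)$ is a decomposition of $P$, with (3) following from (4).

(ii) Suppose that $(X,Y,Z)$ is a decomposition of $U$. Since $S$ is complete, it misses one of $X$ and $Y$, say $Y$. Then $Y\subseteq B$, so all neighbors of $Y$ in $G$ lie in $U$, and hence $N(Y)\subseteq Z$. Moreover $Y\ne B$, since otherwise $S\subseteq Z$ and $X$ would be empty. By minimality $Y$ is not strongly simplicial, so

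$$Y\not\subseteq\Gamma\quad\text{and}\quad Z\not\subseteq\Delta.$$

Now (3) gives $X\subseteq\Gamma$, and (4) gives $S\subseteq\Delta$. Thus $S$ misses $X$ too. The argument just given for $Y$ then yields $X\not\subseteq\Gamma$, a contradiction. □

**Theorem 4.1.** *Let $G$ be a marked graph and let $C\subseteq\Delta$ be admissible. Then all the blocks of $G$ can be arranged in an MRIP sequence whose first term contains $C$. In particular, this holds for the MP-blocks and every complete set $C\subseteq\Delta$.*

*Proof.* We use induction on $|V\setminus C|$. If $V=C$, then $V$ is the only block. Otherwise $V\setminus C$ is strongly simplicial, because $N(V\setminus C)\subseteq C$. Choose a minimal strongly simplicial set $B\subseteq V\setminus C$, and put $S=N(B)$ and $U=B\cup S$.

By induction, the blocks of $G(V\setminus B)$ form an MRIP sequence $U_1,\dots,U_m$ with $C\subseteq U_1$. The set $S$ is complete and therefore prime, so $S\subseteq U_i$ for some $i$.

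By Lemma 4.1, the sets $U_1,\dots,U_m,U$ are prime, and every prime set of $G$ lies in one of them. The blocks of $G$ are therefore the maximal members of this list. The set $U$ is maximal, as it alone meets $B$. A set $U_j$ fails to be maximal exactly when $U_j\subseteq S$, that is, when $j=i$ and $U_i=S$.

*If $S\ne U_i$, append $U$.* The new term meets the union of the earlier terms in $S\subseteq U_i$, and $U\setminus S=B$. So (1) holds, and (2) for the new term is (4).

*If $S=U_i$, replace $U_i$ by $U$.* The added vertices, those of $B$, occur in no other term. So no $S_j$ changes, (1) persists, and (2) needs checking only for $j=i\ge2$. If $B\subseteq\Gamma$, that condition is unaffected. Otherwise $S_i\subseteq U_i=S\subseteq\Delta$ by (4).

In both cases we obtain an MRIP sequence of all the blocks of $G$, and its first term still contains $C$. □

**Corollary 4.1.** *For the family $\mathcal U$ of blocks of a marked graph $G$,*

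$$\mathcal T^{jp}_{\mathcal U}=\mathcal T^{ist}_{\mathcal U}=\mathcal T^{rip}_{\mathcal U}=\mathcal T^{mst}_{\mathcal U}\ne\emptyset.$$

*If $G$ is connected, this also holds under the convention that obstructors are nonempty.*

*Proof.* Apply Theorem 4.1 with $C=\emptyset$, and then Theorem 3.1. Suppose that an edge of a junction tree has an empty obstructor. The unions of the nodes on its two sides are then nonempty and disjoint. Every vertex and every edge of $G$ lies in a block, so $G$ is disconnected. □

For example, let $\Delta=\{1,3\}$ and $\Gamma=\{2,4,5,6\}$, with edges $12,23,24,45,26,46$. Let all complete sets be admissible, and take $C=\{1\}$. The induction may delete $\{6\}$, $\{5\}$, $\{4\}$ and $\{2,3\}$ in turn. Restoring them in reverse order enlarges $\{1\}$ to $\{1,2,3\}$, appends $\{2,4\}$, appends $\{4,5\}$, and enlarges $\{2,4\}$ in place. The resulting MRIP sequence of MP-blocks is

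$$\{1,2,3\},\quad\{2,4,6\},\quad\{4,5\}.$$

### 4.2 Interaction graphs and hierarchical models

A *generating class* $\mathcal C$ is a nonempty family of pairwise incomparable sets, called generators. Its *interaction graph* $G_{\mathcal C}$ has their union $V$ as vertex set, and two vertices are adjacent when some generator contains both. An *H-decomposition* of $U\subseteq V$ is a partition $(X,Y,Z)$ of $U$ in which $X$ and $Y$ are nonempty, no edge joins them, and $Z$ lies in a generator. The *HP-blocks* are the maximal sets with no H-decomposition. The next statement contains [16, Theorem 4.2 and Corollary 4.4].

**Theorem 4.2.** *For a generating class $\mathcal C$ and any $C\in\mathcal C$, all the HP-blocks of $G_{\mathcal C}$ can be arranged in an RIP sequence whose first term contains $C$. The conclusions of Corollary 4.1 hold for the family of HP-blocks.*

*Proof.* Take $\Delta=V$, and let the admissible sets be the subsets of generators. Condition (3) is automatic, so the blocks are the HP-blocks. Apply Theorem 4.1 and Corollary 4.1. □

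Taking $\mathcal C$ to be the family of maximal complete sets of an undirected graph gives the corresponding result for its prime blocks.

## 5. DISCUSSION AND CONCLUSION

The induction in [16] starts from an arbitrary M-decomposition $(A,B,S)$ and joins sequences for $G(A\cup S)$ and $G(B\cup S)$. This creates three tasks that the present proof avoids.

1. One must decide which sequence goes first, according to the alternative in (3) and the side containing $C$. Here the deleted set avoids $C$ and satisfies (4) by its choice.
2. The second sequence must be made to start at a block containing $S$. When $S\not\subseteq\Delta$, the induction hypothesis for the marked subgraph does not provide this. A further step is implicit, such as Leimer's reordering lemma [16, Lemma 2.1(3)]. Here the second side is a single block.
3. If $S$ is a block of either side, a redundant term must be removed while preserving MRIP, for which [11, Lemma 2.13] is invoked. Here that term is enlarged in place, and all the sets $S_j$ stay the same.

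The only added work is the minimality argument in Lemma 4.1(ii). Since the proof uses only that admissible sets are complete and closed under taking subsets, one induction covers mixed, hierarchical and ordinary undirected models. It is an existence proof, and we claim no improvement in running time over the algorithms in [3, 9, 12, 16].
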